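# What Is the Existence of a Bias-Cancelling Metric Worth? Minimax Exponents for Off-Policy Evaluation with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based off-policy evaluation (OPE) has a best case: when the reward Hessian is indefinite, a local Mahalanobis metric cancels the leading-order bias. We ask what this is worth when the metric exists but is not given. Suppose that every state and action admits a cancelling metric of condition number at most $\kappa$. If the metrics are given, mean squared error $O(1/N)$ is attainable. If they are not, the minimax rate is $N^{-2/3}$ for two-dimensional actions and every $\kappa\ge2$. Our main result is that in every action dimension $D\ge3$ the rate is
$$N^{-\kappa^{-(D-1)+o(1)}}\qquad(\kappa\to\infty).$$
An isotropic kernel already attains an exponent of this order. The lower bound needs only one state, smooth rewards and diagonal metrics. It also determines the sharp power of $\kappa$ in the fractional Sobolev regularity of solutions to uniformly elliptic equations in nondivergence form.

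## 1 Introduction

A dosing rule for several drugs should be assessed on past records before it is tried on patients. Such a rule is deterministic and its actions are continuous, so the logged actions almost never coincide with it. Kernel-based importance sampling (IS) averages over nearby actions instead, and pays for this with bias [1].

Lee et al. [2] reduce the bias by learning the shape of the kernel. Their method, KMIS, uses a metric $A$ of unit determinant. The leading-order bias at a state is proportional to $\operatorname{tr}(A^{-1}H)$, where $H$ is the Hessian of the mean reward in the action. If $H$ has eigenvalues of both signs, some metric makes this trace zero. In practice $H$ is estimated, and a regularizer caps the condition number of $A$.

Their analysis fixes a reward function and takes the accuracy of the Hessian estimate as given. It therefore leaves a basic question open. *If a well-conditioned cancelling metric exists everywhere, is the evaluation problem easy?*

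We show that the answer depends on the action dimension and on whether the metric is known.

| Information about the cancelling metrics | Mean squared error (MSE) |
|---|---|
| Given, any $D\ge2$ | $O(N^{-1})$ |
| Known to exist, $D=2$ | $\Theta(N^{-2/3})$ |
| Known to exist, $D\ge3$ | $N^{-\kappa^{-(D-1)+o(1)}}$ |

The first two rows, and the upper bound in the third, follow from known elliptic estimates. Our contribution is the lower bound in the third row. It applies to every estimator, and hence to every way of learning a metric or a reward model.

## 2 Related Work

Work on kernel-based OPE has concentrated on choosing the bandwidth [1, 3] and the metric [2]. The metric of [2] adapts constructions of Noh et al. [4, 5]. The cancellation at indefinite Hessians appears earlier in density estimation [6]. These works do not give minimax rates for the class of rewards on which cancellation is possible.

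That class consists of solutions of uniformly elliptic equations in nondivergence form, with unknown coefficients. Such solutions are Hölder continuous [7]. Safonov [8] showed that in three dimensions the Hölder exponent can be arbitrarily small. His examples are singular at one point, which has little effect on integrated error.

Lin [9] proved that a small power of the Hessian is integrable, and Mooney [10] showed that a power of order $\kappa^{-(D-1)}$ is admissible. Our upper bound uses Mooney's argument. Examples limiting this power for supersolutions appear in [11]. A large Hessian alone does not make estimation hard, however, because it may come from oscillations of negligible height.

The closest negative result we know is that of Le, Sun and Tran [12], who rule out an interior $W^{1,1}$ estimate in three dimensions. We rule out $W^{\sigma,1}$ estimates for every $\sigma>0$ once $\kappa$ is large, and find the power of $\kappa$ at which they fail. Our construction uses two standard tools: periodic correctors, as in homogenization [13], and the double obstacle problem.

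## 3 Preliminaries

### 3.1 Problem Setting

We observe $N$ independent triples $(s_i,a_i,r_i)$, with $s_i\sim p$, $a_i\sim\pi_b(\cdot\mid s_i)$ and $|r_i|\le1$. Actions lie in $\mathbb R^D$, $D\ge2$. Given a deterministic policy $\pi$, we evaluate the shifted policies $\pi(s)+x$ for $x\in Q=[0,1]^D$. Write
$$f_s(x)=\mathbb E[r\mid s,\ a=\pi(s)+x],\qquad \rho(x)=\mathbb E_{s\sim p}f_s(x).$$

Let $B(x,R)$ denote an open ball, and let $B_R=B(0,R)$. The behavior density is known and is at least $p_0>0$ on $\pi(s)+B_{3D}$. Unless stated otherwise, $c,C>0$ depend only on $D$ and $p_0$.

### 3.2 The Isotropic Kernel-Based IS Estimator

Let $K$ be the uniform density on $B_1$. For $h\le1$, the estimator of [1] is
$$\hat\rho_h(x)=\frac1{Nh^D}\sum_{i=1}^N K\Big(\frac{a_i-\pi(s_i)-x}{h}\Big)\frac{r_i}{\pi_b(a_i\mid s_i)}.$$
Put $K_h=h^{-D}K(\cdot/h)$. Jensen's inequality over states and a second-moment bound give
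$$\mathbb E\|\hat\rho_h-\rho\|_{L^2(Q)}^2\le \sup_s\|K_h*f_s-f_s\|_{L^2(Q)}^2+\frac{C}{Nh^D}.\tag{1}$$

### 3.3 Rewards with a Bias-Cancelling Metric

Let $\mathcal F_\kappa$ consist of the functions $f\in C^2(B_{3D})$ with $|f|\le1$ that have the following property. At each $x$ there is a symmetric $A(x)\succ0$, of determinant one and condition number at most $\kappa$, such that
$$\operatorname{tr}\big(A(x)^{-1}\nabla^2f(x)\big)=0.\tag{2}$$
Equivalently, the positive and negative parts of the Hessian have traces within a factor $\kappa$ of each other.

If every $f_s$ lies in $\mathcal F_\kappa$, the bias objective $U_{b,A}$ of [2] can be made zero for every shifted policy. We study
$$\mathcal R_N(\kappa,D)=\inf_{\hat\rho}\ \sup\ \mathbb E\|\hat\rho-\rho\|^2_{L^2(Q)},$$
where the supremum is over reward distributions with all $f_s\in\mathcal F_\kappa$.

## 4 The Value of a Bias-Cancelling Metric

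### 4.1 Given Metrics and Two-Dimensional Actions

We begin with two favorable cases.

**Proposition 1.** *Suppose that the state space is countable, and that measurable metrics satisfying (2) are given for every state and action. Then each $\rho(x)$, $x\in Q$, has an unbiased IS estimator with variance at most $C(\kappa,D,p_0)/N$.*

The proof builds a reproducing kernel from the metrics (Appendix A.1). This kernel may be signed, and it is not the KMIS kernel.

**Proposition 2.** *For $D=2$ and each fixed $\kappa\ge2$, we have $\mathcal R_N(\kappa,2)=\Theta(N^{-2/3})$. The isotropic estimator attains this rate.*

The proof is the classical planar $L^2$ estimate for the Hessian, which goes back to Bernstein (Appendix A.2).

### 4.2 Three or More Action Dimensions

In higher dimensions, the available upper bound has an exponent that decays with $\kappa$.

**Proposition 3** (adapted from Mooney [10]). *For $h=N^{-1/(D+1)}$ and every $\kappa\ge1$, the isotropic estimator has risk at most $CN^{-c\kappa^{-(D-1)}}$.*

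The proof bounds the volume on which the reward cannot be touched by paraboloids (Appendix A.3). Our main theorem shows that no estimator improves the power $D-1$.

**Theorem 1.** *Let $D\ge3$ and $\nu>0$. There is $\kappa_0(D,\nu)$ such that, for all $\kappa\ge\kappa_0$ and $N\ge1$,*
$$c\,N^{-\kappa^{-(D-1)+\nu}}\ \le\ \mathcal R_N(\kappa,D)\ \le\ C\,N^{-c\kappa^{-(D-1)}}.$$
*The lower bound holds even if $f_s$ is the same $C^\infty$ function in every state and the cancelling metric is smooth and diagonal.*

The proof is in Appendix B. It suffices to construct a subsolution below a supersolution, because a solution can then be placed between them. Three facts drive the construction.

1. A subsolution can keep its high values on a thin network of tubes while being lowered elsewhere. Iterating this leaves a volume fraction $\kappa^{-(D-1)+o(1)}$.
2. When $D\ge3$, two such networks can interlace without meeting. One carries high rewards and the other carries low rewards.
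3. The remaining volume can be reused at a smaller scale, with almost no loss of height.

After $O(\log N)$ repetitions there are more cells than observations, and each cell can be assigned a high or a low reward freely.

Theorem 1 has a purely analytic consequence. Let $\sigma_*(\kappa,D)$ be the supremum of those $\sigma\in(0,1)$ for which $\mathcal F_\kappa$ is bounded in $W^{\sigma,1}(Q)$.

**Corollary 1.** *For $D\ge3$, we have $\sigma_*(\kappa,D)=\kappa^{-(D-1)+o(1)}$ as $\kappa\to\infty$.*

The proof is in Appendix B.5.

## 5 Conclusion

Knowing the cancelling metrics gives a parametric rate. Knowing only that they exist gives, in three or more dimensions, an exponent of order $\kappa^{-(D-1)+o(1)}$. This is consistent with the fixed-reward asymptotics of [2], whose remainders are not uniform over $\mathcal F_\kappa$. A uniform guarantee at the usual rates needs a further assumption, such as quantitative regularity of the metric in the action.

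Our results are theoretical. We have not computed $\kappa_0$, so we make no claim about the particular cap used in KMIS. Removing the $o(1)$, and finding the exact exponent at fixed $\kappa$, remain open.

## Appendix A. Proofs of the Propositions

### A.1 Proof of Proposition 1

Fix $s$ and $x\in Q$. With the metric fixed, the bounded $C^2$ solutions of (2) form a linear space. The local maximum principle [14, Theorem 9.20], applied to $\pm f$, gives
$$|f(x)|\le C(\kappa,D)\|f\|_{L^2(B_{3D})}$$
on this space. Hence there is $k_s\in L^2(B_{3D})$, of norm at most $C(\kappa,D)$, with $f(x)=\int k_sf$ for every solution. Extend $k_s$ by zero. The estimator
$$\frac1N\sum_i\frac{k_{s_i}(a_i-\pi(s_i))\,r_i}{\pi_b(a_i\mid s_i)}$$
is unbiased, with variance at most $C(\kappa,D)^2/(p_0N)$. ∎

### A.2 Proof of Proposition 2

Let $H=\nabla^2f$. In two dimensions, (2) gives $|H|^2\le-2\kappa\det H$. Choose a smooth cutoff $\chi$, supported in $B_6$ and equal to one on $Q+B_1$. Put $X^2=\int\chi^4|H|^2$. Integration by parts gives
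$$\int\chi^4\det H=-\tfrac12\int\nabla f^\top\operatorname{cof}(\nabla^2\chi^4)\nabla f.$$
Therefore
$$X^2\le C\kappa\int\chi^2|\nabla f|^2=C\kappa\Big(-\int\chi^2f\Delta f+\tfrac12\int f^2\Delta\chi^2\Big)\le C\kappa(X+1).$$
So $X\le C\kappa$, and Taylor's formula bounds the bias term in (1) by $C\kappa^2h^4$. Take $h=N^{-1/6}$.

For the lower bound, add to $x_1x_2/100$ about $h^{-2}$ disjoint smooth bumps in $Q$, of width $h$ and height $\pm ch^2$. For small $c$, all these functions lie in $\mathcal F_2$. Use the same function in every state, with rewards in $\{-1,1\}$.

The Varshamov–Gilbert bound gives $\exp(c'h^{-2})$ such functions at squared distances of order $h^4$. Their Kullback–Leibler divergences are at most $Cc^2Nh^4$. Fano's inequality [15, Chapter 2], with $h$ a small multiple of $N^{-1/6}$, gives the result. ∎

### A.3 Proof of Proposition 3

Let $f\in\mathcal F_\kappa$ and $P(x)=4-|x|^2/D^2$. Define $U=\min(f,P)$ on $B_{3D}$ and $U=P$ elsewhere. Then $U=f$ near $Q$, $U=P$ outside $B_{2.5D}$, and $P-5\le U\le P$.

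For $t\ge2$, let $\Phi=U+t|x|^2/2$, let $\Gamma$ be its convex envelope, and put $F_t=\{\Phi>\Gamma\}$. These open sets decrease with $t$. Also $|F_2|\le C$: far from the origin, tangent planes of the uniformly convex quadratic $P+|x|^2$ lie below $U+|x|^2$.

The proximal map
$$x_0(y)=\arg\min_x\{\Gamma(x)+t|x-y|^2/2\}$$
is onto and 1-Lipschitz. Thus $Y=x_0^{-1}(F_t)$ satisfies $|Y|\ge|F_t|$.

For $y\in Y$, let $x_1$ minimize $\Phi(x)+t|x-y|^2/2$. Then $U+t|x|^2$ has a supporting plane at $x_1$, so $x_1\notin F_{2t}$. Smooth functions touch $\Phi$ from above and below at $x_1$, so $\nabla\Phi(x_1)=t(y-x_1)$. If $x_1\notin F_t$, this gradient is a subgradient of $\Gamma$. That would give $x_1=x_0(y)\in F_t$, a contradiction. Hence $x_1\in F_t\setminus F_{2t}$.

Let $g\in\{f,P\}$ agree with $U$ at $x_1$. Then $y=2x_1+\nabla g(x_1)/t$ and $\nabla^2g(x_1)\succeq-2tI$. The smallest eigenvalue of this Hessian is nonpositive, and (2) bounds the others by $2D\kappa t$. So the Jacobian of $x\mapsto2x+\nabla g(x)/t$ at $x_1$ lies in $[0,C\kappa^{D-1}]$. The area formula, applied to both choices of $g$, yields
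$$|F_t|\le|Y|\le C\kappa^{D-1}|F_t\setminus F_{2t}|.$$
Iterating gives $|F_t|\le Ct^{-\alpha}$, with $\alpha=c\kappa^{-(D-1)}\le1$.

Apply this to $f$ and $-f$. For $x\in Q$ outside a set of volume $Ct^{-\alpha}$,
$$|f(z)-f(x)-\nabla f(x)\cdot(z-x)|\le t|z-x|^2/2\qquad(z\in B_{3D}).$$
Taking $t=2/h$ and using $|f|\le1$, we obtain
$$\int_Q|K_h*f-f|^j\le Ch^\alpha\qquad(j=1,2).\tag{3}$$
Substitute (3) into (1). ∎

## Appendix B. Proof of Theorem 1

Proposition 3 gives the upper bound. For the lower bound, fix $D\ge3$ and an integer $J\ge2$. Let $M$ be an integer that is sufficiently large in terms of $D$ and $J$, and put $\varepsilon=M^{-D}$. Write $d(t)=\operatorname{dist}(t,\mathbb Z)$.

### B.1 From Subsolutions to Rewards

A **$(k,m,\delta)$-patch** centered at $x$ is a function $\varphi\in C^2(B(x,\delta))$, with an index $i$ and a number $\lambda\in[m,\delta^{-2}]$, such that throughout the ball
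$$\partial_{ii}\varphi\ge\lambda,\qquad \partial_{jj}\varphi\ge-k\lambda\quad\text{for all }j.$$
Here $k\ge1$ and $m,\delta>0$.

A function $v:\mathbb R^D\to[-\infty,\infty)$ is **$(k,m,\delta)$-supported at $x$** if $v(x)$ is finite and equals the supremum of $\varphi(x)$ over patches centered at $x$ that lie below $v$ on their ball. This property survives increasing $k$ and decreasing $m$ or $\delta$. A maximum of functions is supported wherever a function attaining the maximum is supported.

**Lemma 1.** *Let $v_+,v_-$ be bounded and $(k,m,\delta)$-supported on $B_{5D}$, with $v_++v_-\le0$. For every $e>0$ there are smooth functions $u$ and $\alpha_1,\dots,\alpha_D$ on $B_{3D}$ such that*
$$1\le\alpha_j\le Dk,\qquad \sum_j\alpha_j\partial_{jj}u=0,\qquad v_+-e\le u\le-v_-+e.$$

*Proof.* Let $v$ be either function. At a point $x$, choose a maximizing sequence of patches with constant index and convergent $\lambda$. In the limit, for $0<h<\delta$,
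$$v(x+h\mathbf e_j)+v(x-h\mathbf e_j)-2v(x)\ \ge\ \begin{cases}\lambda h^2,&j=i,\\-k\lambda h^2,&j\ne i.\end{cases}\tag{4}$$
Thus $v$ is bounded and uniformly semiconvex along coordinate lines. It is therefore Lipschitz on $\overline B_{4D}$.

Put $\psi_1=v_+-e/2$ and $\psi_2=-v_-+e/2$, so that $\psi_1<\psi_2$. Let $\beta(t)=\min(1,t_+)$ and $M_0>Dk\delta^{-2}$. For $\xi>0$, Schauder's fixed point theorem gives a classical solution of
$$\Delta u_\xi=M_0\,\beta\Big(\frac{u_\xi-\psi_2}{\xi}\Big)-M_0\,\beta\Big(\frac{\psi_1-u_\xi}{\xi}\Big)$$
in $B_{4D}$, with boundary values $v_+$. At an interior maximum of $\psi_1-u_\xi$, (4) gives $\Delta u_\xi>-M_0$. Hence $u_\xi\ge\psi_1-\xi$. Likewise $u_\xi\le\psi_2+\xi$.

The Laplacians are uniformly bounded. A subsequence therefore converges locally uniformly to a function $u_0$ lying in $W^{2,q}_{\rm loc}$ for every $q<\infty$. It satisfies $\psi_1\le u_0\le\psi_2$. Moreover, $\Delta u_0\le0$ almost everywhere on $\{u_0<\psi_2\}$, and $\Delta u_0\ge0$ almost everywhere on $\{u_0>\psi_1\}$.

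At almost every point, $u_0$ has a second-order Taylor expansion. We choose weights there as follows.

- If $\Delta u_0=0$, take all weights equal to one.
- If $\Delta u_0<0$, then $u_0$ touches $\psi_1$ from above. By (4), its largest pure second derivative $\partial_{ii}u_0$ is at least $\lambda$, and $-\Delta u_0\le(D-1)k\lambda$. Give that coordinate the weight $1-\Delta u_0/\partial_{ii}u_0\le Dk$, and give the others weight one.
- If $\Delta u_0>0$, apply the preceding case to $-u_0$ and $v_-$.

This gives measurable weights in $[1,Dk]$ whose operator annihilates $u_0$.

Mollify the weights, and solve the resulting smooth equation $\mathcal Lu=0$ on $B_{3.5D}$ with boundary values $u_0$ [14, Theorems 6.13 and 6.17]. The Alexandrov estimate [14, Theorem 9.1] gives
$$\|u-u_0\|_\infty\le C\|\mathcal Lu_0\|_{L^D(B_{3.5D})}.$$
By dominated convergence, the right side tends to zero with the mollification radius. Make it smaller than $e/2$. ∎

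### B.2 Thinning a Subsolution

For $\mu\ge10$, put $g(t)=2+d(t)(1-d(t))$ and define
$$W_0(y)=\prod_j\cosh(\mu d(y_j)),\qquad W_i(y)=g(y_i)\prod_{j\ne i}\cosh(\mu d(y_j)),\qquad W=\min_{0\le i\le D}W_i.$$
We will use three immediate bounds:

- **(W1)** $1\le W\le e^{D\mu}$.
- **(W2)** $W(y)\le2^D$ if $d(y_j)\le1/\mu$ for every $j$.
- **(W3)** $W(y)\ge e^{\mu R}/2$ if at least two coordinates satisfy $d(y_j)>R$.

Thus $W$ is very large away from the coordinate lines of the integer grid. The next lemma allows us to subtract a multiple of $W$ from a subsolution.

**Lemma 2.** *Let $v$ be $(k,m,\delta)$-supported on a set $\Omega$. Suppose that*
$$k\le M,\qquad10\le\mu\le M,\qquad0<l\le\delta M^{-D-1},\qquad0<\tau\le ml^2/M^3.$$
*Let $\zeta:\mathbb R^D\to(0,1]$ be smooth, with $|\partial_j\zeta|\le\zeta M/\delta$ and $|\partial_{jj}\zeta|\le\zeta(M/\delta)^2$. For $z\in\mathbb R^D$, put*
$$\Psi(x)=\tau\,\zeta(x)\,W(x/l-z).$$
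*Then there is a function $V$ with*
$$v-\varepsilon-\Psi\le V\le v-\Psi$$
*that is $\big(C_0\mu(k+\mu),\ m/4,\ l/M^2\big)$-supported on $\Omega\cap\{\Psi\le10\}$. Here $C_0\ge1$ depends only on $D$.*

*Proof.* **Correcting the patches.** Let $\chi$ be a 1-periodic $C^2$ function with
$$0\le\chi\le1,\qquad\chi''(t)=1-\mu(1-\mu d(t))_+.$$
It exists because the right side has mean zero. Take any patch $\varphi\le v$, with center $x_0$, index $i_0$ and number $\lambda$. On its ball define
$$\tilde\varphi(x)=\varphi(x)-\frac\lambda4|x-x_0|^2+(k+1)\lambda l^2\sum_{j\ne i_0}\chi(y_j),\qquad y=x/l-z.$$
Then
$$\partial_{jj}\tilde\varphi\ge-2k\mu\lambda\ \text{ for all }j,\qquad \partial_{jj}\tilde\varphi\ge\lambda/2\ \text{ if }j=i_0\text{ or }d(y_j)\ge1/\mu.\tag{5}$$

Let $\tilde v$ be the supremum of $v$ and all the functions $\tilde\varphi$, each taken on its own ball. Since
$$\tilde\varphi\le v+\lambda\big(2Dkl^2-|x-x_0|^2/4\big)$$
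and $\lambda\le\delta^{-2}$, we have $v\le\tilde v\le v+\varepsilon$.

The same inequality gives $\tilde\varphi(x)\le v(x)$ when $|x-x_0|\ge\delta/2$. For $x\in\Omega$, the patches centered at $x$ already give a supremum of at least $v(x)$. Hence $\tilde v(x)$ is the supremum of $\tilde\varphi(x)$ over patches with $|x-x_0|<\delta/2$.

**Subtracting the barrier.** Set $V=\tilde v-\varepsilon-\Psi$. Fix $x\in\Omega$ with $b:=\Psi(x)\le10$, and choose a branch $W_i$ attaining the minimum there. In each hyperbolic cosine of that branch, replace $d(y_j)$ by $y_j-n_j$, where $n_j$ is a nearest integer at the fixed point. This produces a majorant $\hat\Psi\ge\Psi$ with $\hat\Psi(x)=b$.

If $i\ge1$, the inequality $W_i\le W_0$ gives $\cosh(\mu d(y_i))\ge2$, and so $d(y_i)>1.3/\mu$. Thus $d(y_i)\ge1/\mu$ throughout $B(x,l/M^2)$. In every case, $\hat\Psi$ is smooth on this ball and satisfies
$$b/2\le\hat\Psi\le2b,\qquad|\partial_{jj}\hat\Psi|\le C\mu^2b/l^2.$$

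On this ball consider $\phi=\tilde\varphi-\varepsilon-\hat\Psi$, for patches with $|x-x_0|<\delta/2$. These functions lie below $V$, and their supremum at $x$ is $V(x)$. It remains to check that they are patches.

*Case $i\ge1$.* We have $g''=-2$ and $2\le g\le3$ on the ball. Also $l|\partial_i\zeta|/\zeta$ and $l^2|\partial_{ii}\zeta|/\zeta$ are at most $M^{-D}$. Hence $-\partial_{ii}\hat\Psi\ge b/(6l^2)$. By (5),
$$\partial_{ii}\phi\ge\lambda':=\frac\lambda2+\frac b{6l^2},\qquad\partial_{jj}\phi\ge-C_0\mu(k+\mu)\lambda'.$$

*Case $i=0$.* Minimality gives $\cosh(\mu d(y_j))\le3$ for all $j$ at the fixed point. So $b\le3^D\tau$, and $|\partial_{jj}\hat\Psi|\le Cm/M\le\lambda/4$. By (5), the patch inequalities hold with index $i_0$ and $\lambda'=\lambda/4$.

In both cases, $m/4\le\lambda'\le(l/M^2)^{-2}$. ∎

### B.3 Passing to a Smaller Scale

Fix the following parameters, in the order shown:
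$$L=M^{D+3},\qquad\theta=L^{1-J}/M,\qquad l_j=\varepsilon^2\theta^DL^{1-j}\quad(1\le j\le J+1),\qquad\gamma=l_J/M^2,$$
$$m_*=\gamma^2/4,\qquad\delta_*=1/(2L),\qquad\tau=m_*l_{J+1}^2/M^4,\qquad\Lambda=\log(10/\tau),$$
$$k_j=M^{2^{j-J}}/(2C_0),\qquad a=1-(2J+11)\varepsilon,\qquad\eta=M^{-(D-1)(1-2^{1-J})}.$$
The lengths $l_j$ and $\gamma$ are negative integer powers of $M$, so their grids are nested. Also $\Lambda=O_{D,J}(\log M)$ and $k_j=2C_0k_{j-1}^2$.

A **configuration** on a ball $O$ consists of functions $p_\pm,w_\pm:\mathbb R^D\to[-\infty,\infty)$ and finite unions $G_\pm\subset O$ of unit grid cubes, satisfying the following conditions.

- **(C1)** $p_\pm\le1$ everywhere, and $p_\pm\ge1-10\varepsilon$ on $G_\pm$.
- **(C2)** $p_\pm$ is $(k_0,m_*,\delta_*)$-supported on $O\cap\{p_\pm>w_\pm\}$.
- **(C3)** $w_\pm$ is $(M\log^2M,m',\delta')$-supported on $O$, for some $m',\delta'>0$.
- **(C4)** $w_++w_-\le0$, $\ p_++w_-\le0$, and $p_-+w_+\le0$.

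The functions $w_\pm$ are the finished parts of the two subsolutions. The functions $p_\pm$ are provisional. We do not require $p_++p_-\le0$, so both signs remain available on $G_+\cap G_-$.

**Lemma 3.** *There is a 1-periodic family of grid cubes of side $\gamma$, called good cubes, that fills at least $1-\eta$ of each unit cube and has the following property. From any configuration one can construct $p'_\pm,w'_\pm$ such that:*

1. *$p'_\pm\le p_\pm$ and $w_\pm\le w'_\pm\le\max(w_\pm,p_\pm)$;*
2. *$p'_\pm=-\infty$ outside the interiors of the cubes of $G_\pm$;*
3. *the functions $a^{-1}p'_\pm(\gamma\,\cdot)$ and $a^{-1}w'_\pm(\gamma\,\cdot)$ form a configuration on $\gamma^{-1}O$, whose cubes are the dilated good cubes in $G_\pm$.*

*Proof.* We omit the sign when treating the two signs alike.

**Step 1: thin $J$ times.** Starting from $p$, apply Lemma 2 successively with
$$l=l_j,\qquad\mu=k_{j-1},\qquad\zeta=1,\qquad z=0\qquad(j=1,\dots,J).$$
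The parameter choices ensure its hypotheses. Call the barriers $\Psi_j$ and the final function $S$. Then
$$p-J\varepsilon-\sum_j\Psi_j\le S\le p-\sum_j\Psi_j.$$
Moreover, $S$ is $(k_J,4^{-J}m_*,\gamma)$-supported at points of $O$ where $p>w$ and all $\Psi_j\le10$.

Put $R_j=\Lambda/k_{j-1}$ and define
$$E=\bigcap_{j=1}^J\{x:\ d(x_i/l_j)>R_j\text{ for at most one }i\},\qquad Z=\{x:\ d(x_i/l_1)\le\theta\text{ for all }i\}.$$
On $Z$ we have $d(x_i/l_j)\le1/M$ for all $i$ and all $j\le J$. Thus (W3) and (W2) give
$$S\le-4\ \text{ outside }E,\qquad S\ge1-10\varepsilon-2J\varepsilon=a+\varepsilon\ \text{ on }Z\cap G.\tag{6}$$

Call a grid cube of side $\gamma$ *good* if its sup-norm distance from $E$ is at least $\gamma$ and its distance from the unit grid hyperplanes is at least $\varepsilon$.

To count good cubes, enlarge the $j$-th set in the definition of $E$ by $2\gamma$, and cover it by grid cubes of side $l_{j+1}$. The cover lies in the corresponding set with $3R_j$ in place of $R_j$. It therefore occupies at most a fraction $D(6R_j)^{D-1}$ of each grid cube of side $l_j$. These fractions multiply because the grids are nested. Since
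$$\prod_{j=0}^{J-1}k_j=(2C_0)^{-J}M^{1-2^{-J}},$$
the fraction of volume that is not good is at most
$$2D\varepsilon+\prod_{j=1}^JD(6R_j)^{D-1}\le\eta.$$

**Step 2: refill.** Define
$$\sigma_j(y)=\sin^2(\pi y_j),\qquad P(y)=\theta^2+\sum_j\sigma_j(y),\qquad Y=P^{-D}.$$
Direct differentiation gives
$$\partial_{jj}Y=DP^{-D-1}\Big[4\pi^2(D+1)\frac{\sigma_j(1-\sigma_j)}P-2\pi^2(1-2\sigma_j)\Big].\tag{7}$$
The bracket is always at least $-2\pi^2$. It is at least $2\pi^2$ when $(D+1)\sigma_j\ge P$.

Inside each cube of $G$, choose a smooth function $b\le a-\varepsilon$ with $|\partial_{jj}b|\le C\varepsilon^{-2}$. Require $b=a-\varepsilon$ at distance at least $\varepsilon$ from the boundary, and $b\le-5$ at distance at most $\varepsilon/2$. Put
$$q(x)=b(x)+\varepsilon\theta^{2D}Y(x/l_1)$$
in these open cubes, and $q=-\infty$ elsewhere. Then $q\le a$ and $q\le p$ everywhere. On the good cubes in $G$, we have $q\ge a-\varepsilon$.

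We claim that $q$ is $(C,1,\gamma)$-supported on $\{q>-4\}\setminus Z$. At such a point $x$, the ball $B(x,\gamma)$ stays inside its unit cube, and the largest $\sigma_i$ is at least $4\theta^2$. In the variable $y=x/l_1$, the ball has radius $\theta/M$. Hence $(D+1)\sigma_i\ge P$ throughout it, and $P$ varies by a factor $1+O(1/M)$.

By (7), the second summand of $q$ satisfies the patch inequalities with $k=C$ and with $\lambda$ comparable to $\varepsilon\theta^{2D}l_1^{-2}P^{-D-1}$. This number lies between $c\varepsilon^{-3}$ and $C\varepsilon(M\gamma)^{-2}$. It dominates $|\partial_{jj}b|$, which proves the claim.

**Step 3: separate the signs.** Choose a smooth $\omega:\mathbb R^D\to[0,1]$ that vanishes on $E$ and equals one on all good cubes, with $|\partial_j\omega|\le C/\gamma$ and $|\partial_{jj}\omega|\le C/\gamma^2$. Apply Lemma 2 to both $S_\pm$ and $q_\pm$, with
$$\delta=\gamma,\qquad l=l_{J+1},\qquad\mu=5\Lambda,\qquad\zeta=e^{-D\mu\omega},\qquad z_+=0,\qquad z_-=(\tfrac12,\dots,\tfrac12).$$
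The hypotheses on $\zeta$ hold because $\mu=O(\log M)$. Call the results $S'_\pm$ and $q'_\pm$. For each sign, the two functions receive the same barrier $\Psi_\pm$.

No real number is within $1/5$ of both $\mathbb Z$ and $\mathbb Z+\frac12$. Since $D\ge3$, at least two coordinates of $x/l_{J+1}$ are farther than $1/5$ from the same one of these two sets. By (W3),
$$\max(\Psi_+,\Psi_-)\ge5\quad\text{on }E.\tag{8}$$
This is the step that requires $D\ge3$.

On good cubes, (W1) gives $\Psi_\pm\le\tau\le\varepsilon$. Hence $q'\ge a-3\varepsilon$ on the good cubes in $G$. On $Z\cap G$, (6) gives
$$q'\le q-\Psi\le S-\varepsilon-\Psi\le S'.\tag{9}$$

**Step 4: verify the configuration.** Set
$$p'=q',\qquad w'=\max(w,\ p-4,\ S').$$
Assertions 1 and 2 are immediate. Condition (C1) holds after division by $a$.

For (C2), suppose $q'(x)>w'(x)$. Then $x\in G$, so $q'(x)>p(x)-4>-4$. It follows that $q(x)>-4$ and $\Psi(x)<5$. By (9), $x\notin Z$. Step 2 and Lemma 2 show that $q'$ is $(C\Lambda^2,1/4,\gamma/L)$-supported at $x$. Since $C\Lambda^2\le k_0$, rescaling gives the parameters $(k_0,m_*,\delta_*)$.

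For (C3), there is nothing to prove where $w'=w$. Elsewhere $p>w$, so $p-4$ is supported. If $S'>p-4$ as well, all barriers are below $4$, and $S'$ is supported with first parameter
$$5C_0\Lambda(k_J+5\Lambda)\le M\log^2M.$$

For (C4), each of $p-4$, $S'$ and $q'$ is at most $p$, so its sum with the old $w$ of opposite sign is nonpositive. All three functions are at most one, and $p-4\le-3$. It remains to pair $S'$ of one sign with $S'$ or $q'$ of the other. Outside $E$, (6) makes one term at most $-4$. On $E$, (8) does the same. ∎

### B.4 The Testing Argument

Start with $O=B_{5D}$ and $G_+=G_-=Q$. Put
$$p_\pm(x)=1-\varepsilon+\varepsilon|x|^2/(6D)^2\quad\text{on }B_{6D},$$
with $p_\pm=-\infty$ elsewhere, and let $w_\pm=p_\pm-4$. This is a configuration.

Apply Lemma 3 $n$ times. The two signs then share a family of
$$T\ge\big((1-\eta)\gamma^{-D}\big)^n\ge2^n$$
cubes. For any assignment of signs to these cubes, keep in $G_+$ only the positive cubes and in $G_-$ only the negative ones. This is still a configuration. Apply Lemma 3 once more.

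By assertion 2, the final $p_+$ and $p_-$ are never both finite. So $v_\pm=\max(w_\pm,p_\pm)$ satisfy $v_++v_-\le0$. Undo all rescalings. Then:

- $v_\pm$ is supported on $B_{5D}$, with first parameter $M\log^2M$;
- $-4\le v_\pm\le1$ on $B_{5D}$, by assertion 1;
- $v_\pm\ge a^{n+1}/2$ on the good subcubes of every cube assigned that sign.

Apply Lemma 1 with $e=a^{n+1}/4$, and divide the solution by $10$. We obtain a smooth $f\in\mathcal F_{DM\log^2M}$ with $|f|\le1/2$. Its metric is $\operatorname{diag}(\alpha_j^{-1})$, normalized to have determinant one. On the final good cubes, $f$ has the assigned sign and magnitude at least $a^{n+1}/40$. These cubes have total volume at least $(1-\eta)^{n+1}$, shared equally among the $T$ assigned cubes.

For $T\ge8$, the Varshamov–Gilbert bound [15, Lemma 2.9] gives at least $2^{T/8}$ assignments at pairwise Hamming distance at least $T/8$. The corresponding functions satisfy
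$$\|f-f'\|_{L^2(Q)}^2\ge c\big(a^2(1-\eta)\big)^{n+1}\ge c\,e^{-4\eta(n+1)},$$
where we used $1-a\le\eta$.

Let rewards take values in $\{-1,1\}$. In every state, give them mean $f$ at offsets in $B_{3D}$ and mean zero elsewhere. Any two of the resulting sample distributions have Kullback–Leibler divergence at most $CN$. Choose $n=\lceil\log_2(C'N)\rceil$, with $C'$ large. Fano's inequality then bounds the testing error below by $1/2$, and so
$$\mathcal R_N(DM\log^2M,D)\ge c\,e^{-4\eta(n+1)}\ge cN^{-6\eta}.$$

Finally, choose $J\ge2$ with $(D-1)2^{1-J}<\nu/2$, and take $M=\lfloor\kappa/(D\log^2\kappa)\rfloor$. For large $\kappa$ we have $DM\log^2M\le\kappa$ and $6\eta\le\kappa^{-(D-1)+\nu}$. ∎

### B.5 Proof of Corollary 1

For $f\in\mathcal F_\kappa$, the function $K_h*f$ is $C/h$-Lipschitz on $Q$. By (3) with $h=|z|^{1/2}$,
$$\int_{Q\cap(Q-z)}|f(x+z)-f(x)|\,dx\le C|z|^{\alpha/2}\qquad(|z|\le1).$$
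Hence $\sigma_*\ge\alpha/2=c\kappa^{-(D-1)}$.

Conversely, suppose that $\mathcal F_\kappa$ is bounded in $W^{\sigma,1}(Q)$. Averaging over grid cubes of side $h$ then has $L^1$ error $O(h^\sigma)$. Since $|f|\le1$, its squared $L^2$ error is also $O(h^\sigma)$. The IS histogram with $h\asymp N^{-1/(D+1)}$ therefore has risk $O(N^{-\sigma/(D+1)})$. Letting $N\to\infty$ in Theorem 1 gives $\sigma\le(D+1)\kappa^{-(D-1)+\nu}$ for all $\kappa\ge\kappa_0(D,\nu)$. ∎
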